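# Lower Bounds for Robust Estimation via Generative Adversarial Networks: The Loss Must Match the Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Jiao and Jordan [1] estimate a mean from corrupted samples by projecting the empirical distribution onto a resilient family under a GAN loss. We prove lower bounds that hold for every minimizer of such a loss. For their two total-variation-type losses, the error under bounded covariance can be of order $((d+\log(1/\delta))/n)^{1/4}$ on clean data, so their guarantee cannot be improved. For their log-score loss, the error on the sub-Gaussian family can be of order $\sqrt\epsilon$, so the guarantee $\epsilon\log(1/\epsilon)$ stated for that loss is false. These are the two endpoints of one law. Suppose the loss penalizes the $\beta$-th power of the discriminator's output, with $\beta\in[2,\infty]$, and the family corresponds to $k\ge2$ bounded moments. Then in any fixed dimension $d\ge2$ the worst-case error is $(\epsilon+n^{-\beta/(2\beta-2)})^{1-1/\min(k,\beta)}$ up to logarithmic factors. This is the minimax rate if and only if $\beta=k$.

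## 1 Introduction

In robust mean estimation, an unknown distribution $p^\star$ on $\mathbb R^d$ belongs to a known family $\mathcal G$. We observe the empirical distribution $\hat p_n$ of $n$ independent samples from some $p$ with $\mathsf{TV}(p,p^\star)\le\epsilon$. A minimum distance estimator [6] reports the mean of a distribution $q\in\mathcal G$ that minimizes a loss $A(q,\hat p_n)$. When $A$ is a supremum over neural networks, the estimator is a GAN.

Gao et al. [3, 4] showed that GANs can be minimax optimal for Gaussian and elliptical families. For smooth scoring rules, they restrict the discriminator's outer weights to size $O(\epsilon+\sqrt{d/n})$. Wang and Tan [5] removed this restriction in Gaussian models and obtained upper bounds of order $\sqrt\epsilon$. Zhu, Jiao and Jordan [1], building on [2], moved to the nonparametric resilient families of [8]. For a resilience function $\rho$ and three losses $A_1,A_2,A_3$, they state the bound
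$$O\big(\rho(\tilde\epsilon)+\tilde\epsilon\log(1/\tilde\epsilon)\big),\qquad \tilde\epsilon\asymp\epsilon+\sqrt{(d+\log(1/\delta))/n},$$
with probability $1-\delta$. Under bounded covariance this gives $(d/n)^{1/4}$, whereas other estimators attain $\sqrt{d/n}$ [12]. Their analysis does not say whether the estimator or the proof is responsible for the gap. The effect of the divergence on efficiency and robustness is well studied for parametric models [7, 9, 10, 11]. For projections onto resilient families, we know of no earlier lower bounds beyond the minimax ones.

We prove the following.

- **The fourth-root rate is attained.** There is a distribution with bounded covariance on which, with constant probability, every minimizer of $A_1$, of $A_2$, or of the generalized Kolmogorov–Smirnov distance of [2] has error $\Omega((d/n)^{1/4})$ without any corruption.
- **The log score has bias $\sqrt\epsilon$.** This happens for a two-point distribution on the line, and no enlargement of the discriminator class prevents it. It disproves the $A_3$ cases of [1, Corollaries 1 and 2].
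- **The loss must match the tail.** We determine the error exponents for a scale of losses running from $A_3$ to $A_1$. For each moment assumption, exactly one order of loss is optimal in both $\epsilon$ and $n$.

A large modulus of continuity shows only that a bad candidate exists. To force the minimizer to be bad, we place $p^\star$ at a boundary point of $\mathcal G$ where an active constraint depends only weakly on the mean. The data violate this constraint, and every cheap way of restoring it moves the mean far.

## 2 Preliminaries

We write $\mu_p$ for the mean of $p$, $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$ and $\sigma(x)=1/(1+e^{-x})$. Positive constants $c,C$ may change from line to line. They depend on the profile and the parameters of the loss defined below, but never on $\epsilon,n,d,\delta$ or the network width.

### 2.1 Resilient Families

A *profile* is a concave function $\Gamma:[0,1]\to[0,\infty)$ such that $\Gamma(0)=0$, $\Gamma(t)/\sqrt t$ is non-decreasing, and $\Gamma(t)/t\to\infty$ as $t\to0$. A profile is strictly increasing and satisfies
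$$\Gamma(1)t\le\Gamma(t)\le\Gamma(1)\sqrt t,\qquad \Gamma(t)^2+\Gamma(t')^2\le\Gamma(t+t')^2. \tag{1}$$
Its resilient family is
$$\mathcal G=\big\{p:\ \|\mathbb E_p[(X-\mu_p)w(X)]\|\le\Gamma(\mathbb E_p w)\ \text{ for all } w:\mathbb R^d\to[0,1]\big\}. \tag{2}$$
The distributions $r\le p/(1-t)$ are exactly those of the form $(1-w)p/(1-t)$ with $\mathbb E_pw=t$. Hence $\mathcal G$ is the set $\mathcal G_{\mathsf{mean}}(\rho)$ of [1], with $\rho(t)=\Gamma(t)/(1-t)$.

If $\psi$ is a strictly increasing Orlicz function and $\psi(x)/x^2$ is non-decreasing, then $t\psi^{-1}(1/t)$ is a profile. By Jensen's inequality, its family contains every $p$ with $\sup_{\|v\|=1}\mathbb E_p\psi(|v^\top(X-\mu_p)|)\le1$. The main examples are $\Gamma(t)=t^{1-1/k}$ for $k\ge2$ bounded moments and $\Gamma(t)=t\sqrt{\log(1+1/t)}$ for sub-Gaussian tails.

**Lemma 1.** *(a) Suppose $p$ is finitely supported and has an atom of mass at least $1/2$. Then $p\in\mathcal G$ as soon as (2) holds for the indicators of sets that avoid this atom.*

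*(b) Let $s$ be a supergradient of $\Gamma$ at $t\in(0,1)$. Then $0<s<\Gamma(t)/t$, and for every $q\in\mathcal G$ and unit vector $v$,*
$$\mathbb E_q\big(v^\top(X-\mu_q)-s\big)_+\le\Gamma(t)-st.$$

*Proof.* (a) The left side of (2) minus the right side is convex in $w$, so indicators suffice. A set and its complement give the same left side, and $\Gamma$ is increasing.

(b) We have $s>0$ because $\Gamma$ is strictly increasing. If $s\ge\Gamma(t)/t$, then $\Gamma(x)\le sx$ for all $x$, which is impossible near $0$. Finally, let $w$ be the indicator of $\{v^\top(X-\mu_q)>s\}$. By (2), the expectation is at most $\Gamma(\mathbb E_qw)-s\mathbb E_qw\le\Gamma(t)-st$. ∎

### 2.2 GAN Losses and Projections

Let
$$\mathcal H_l=\Big\{\sum_{j\le l}w_j\sigma(v_j^\top x+t_j):\ \|w\|_1\le1,\ \|v_j\|\le1,\ t_j\in\mathbb R\Big\}.$$
We assume $l\ge9$ throughout. The three losses of [1] are
$$A_1(q,p)=\sup_{h\in\mathcal H_1}|\mathbb E_qh-\mathbb E_ph|,\qquad A_2(q,p)=\sup_{h\in\mathcal H_l}|\mathbb E_q\sigma(h)-\mathbb E_p\sigma(h)|,$$
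$$A_3(q,p)=\sup_{h\in\mathcal H_l}\mathbb E_q\log\sigma(h)+\mathbb E_p\log(1-\sigma(h))+\log4.$$
We added $\log4$ so that $A_3(p,p)=0$. For a penalty $\phi:[-1,1]\to[0,\infty)$, define
$$A_\phi(q,p)=\sup_{h\in\mathcal H_l}\ \mathbb E_q[h-\phi(h)]-\mathbb E_p[h+\phi(h)].$$
The penalty has *exponent* $\beta<\infty$ if $c|u|^\beta\le\phi(u)\le C|u|^\beta$, and exponent $\infty$ if $\phi=0$. The choice $\phi=0$ gives $A_1$. The choice $\phi(u)=2\log\cosh(u/2)$ has exponent $2$ and gives $2A_3$.

A *projection* is any $q\in\mathcal G$ with $A(q,\hat p_n)\le\inf_{q'\in\mathcal G}A(q',\hat p_n)+n^{-2}$. Projections always exist, and they include all exact minimizers.

## 3 A Unified Framework for Lower Bounds

Fix $\beta\in[2,\infty]$, and define $\alpha\in[1,2]$ by $1/\alpha+1/\beta=1$. A loss $A$ has *order* $\beta$ if the following two conditions hold for some constant $C_0$.

1. For all finitely supported $q$ and $p$,
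$$A(q,p)\le C_0\sum_x\frac{|q(x)-p(x)|^\alpha}{(q(x)+p(x))^{\alpha-1}}.$$
2. For all $q,p$ and all $h\in\mathcal H_9$,
$$\mathbb E_qh-\mathbb E_ph\le C_0\big(A(q,p)+\mathbb E_q|h|^\beta+\mathbb E_p|h|^\beta\big).$$
The last two terms are omitted when $\beta=\infty$.

The sum in Condition 1 is the Puri–Vincze divergence [15]. If $\phi$ has exponent $\beta$, then $A_\phi$ has order $\beta$: Condition 1 is Young's inequality at each point, and Condition 2 is immediate.

Write $A=A(q,p)$. Applying Condition 2 to $\pm uh$ and optimizing over $u\in(0,1]$ gives
$$|\mathbb E_qh-\mathbb E_ph|\le C\Big(A+A^{1/\alpha}\big(\mathbb E_q|h|^\beta+\mathbb E_p|h|^\beta\big)^{1/\beta}\Big). \tag{3}$$
For $\beta=\infty$ the right side is read as $CA$. For a nonnegative $g\in\mathcal H_9$, a small constant $u$ gives $|\mathbb E_qg-\mathbb E_pg|\le CA+\frac12(\mathbb E_qg+\mathbb E_pg)$. Therefore
$$\mathbb E_qg\le3\mathbb E_pg+CA,\qquad \mathbb E_pg\le3\mathbb E_qg+CA. \tag{4}$$

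The constraints in Lemma 1(b) involve hinge functions, which are not discriminators. We will replace them by networks that touch them from below. The construction adapts the Hermite minorants of the Chebyshev–Markov moment problem [14].

**Lemma 2 (Touching from below).** *Let $z_1,\dots,z_I\in[-L,L]$, not necessarily distinct, with $I\le4$. There is a constant $C_L$, depending only on $L$, for which the following hold.*

*(a) Some $g\in C_L\mathcal H_9$ vanishes at every $z_i$ and satisfies $g(x)\ge C_L^{-1}\prod_i\min(1,|x-z_i|)^2$.*

*(b) Let $F:\mathbb R\to\mathbb R$ be smooth, with $|F^{(j)}|\le\lambda$ for $0\le j\le8$. Then some $h\in C_L\lambda\mathcal H_9$ satisfies $h\le F$ on $\mathbb R$, $h(z_i)=F(z_i)$ and $h'(z_i)=F'(z_i)$.*

*Both functions are combinations of a constant and units of the form $\sigma(x+t)$.*

*Proof.* Constants in this proof depend only on $L$. Put $Q(y)=\prod_{j=1}^{2I}(y+j)$ and $W(y)=\prod_i(y-e^{z_i})^2$. If $\deg P\le2I$, partial fractions express $(P/Q)(e^x)$ as a combination of $1=2\sigma(0)$ and the units $e^x/(e^x+j)=\sigma(x-\log j)$. The weights are linear in the coefficients of $P$.

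Take $g(x)=(W/Q)(e^x)$. It is comparable to $\prod_i|x-z_i|^2$ on $[-L-1,L+1]$ and is at least $c$ elsewhere. This proves (a).

For (b), let $P$ be the Hermite interpolant of $Q(y)F(\log y)$ at the roots of $W$, counted with multiplicity. Then $\deg P<2I$, and Newton's formula shows that its coefficients are $O(\lambda)$. The interpolation remainder formula gives $|F(x)-(P/Q)(e^x)|\le C\lambda g(x)$ on $[-L-1,L+1]$. The same bound holds elsewhere, since there the left side is $O(\lambda)$ and $g\ge c$. Take $h(x)=(P/Q)(e^x)-C\lambda g(x)$. ∎

Our first theorem shows that losses of finite order amplify corruption.

**Theorem 1.** *Let $\Gamma$ be any profile, let $d\ge1$, and let $A$ have order $\beta<\infty$. For $0<\epsilon\le c$, there are a two-point distribution $p^\star\in\mathcal G$ and a point $x_0$ with the following property. If $p=(1-\epsilon)p^\star+\epsilon\delta_{x_0}$ and $n\ge C\epsilon^{-2/\alpha}$, then with probability at least $0.9$ every projection $q$ satisfies*
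$$\|\mu_q-\mu_{p^\star}\|\ge c\,\epsilon^{1-1/\beta}.$$

**Remark 1.** The exponent does not improve as the tails get lighter. Discarding the outlier costs order $\epsilon$, while moving mass $\Delta$ between the two true atoms costs only order $\Delta^\alpha$. The projection therefore reweights the atoms to make room for the outlier.

*Proof of Theorem 1.* We work on the first coordinate axis and write $X$ for the first coordinate. Let $\kappa\in(0,1)$ be a constant to be fixed in Step 3. Until then, $c$ and $C$ do not depend on $\kappa$. The thresholds on $\epsilon$ and $n$ may depend on it.

**1. The true distribution.** The function $\Phi(x)=\Gamma(x)/(x(1-x))$ tends to infinity at both ends of $(0,1)$ and increases on $[1/2,1)$. For $M\in(0,1]$, let $\pi$ minimize $\Phi(x)+Mx$, and put $D=\Phi(\pi)$. Then
$$\pi_0\le\pi\le\tfrac12,\qquad \Gamma(1)\le D\le D_1:=\Phi(\tfrac12)+1,$$
where $\pi_0>0$ depends only on $\Gamma$. Minimality means that
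$$\Gamma(x)\ge x(1-x)\big(D-M(x-\pi)\big)\quad\text{on }(0,1),\text{ with equality at }\pi. \tag{5}$$
A supergradient of $\Gamma$ at $\pi$ must therefore equal the derivative of the right side, which is
$$s=(1-2\pi)D-M\pi(1-\pi). \tag{6}$$
Choose
$$\Delta=(\kappa\epsilon)^{1/\alpha},\qquad M=\frac{16D_1}{\pi_0}\cdot\frac{\epsilon}{\Delta}.$$
Since $\alpha>1$, both $\Delta$ and $M$ tend to zero with $\epsilon$. In particular, we may assume $2\epsilon\le\Delta\le\pi_0/2$.

Let $p^\star=(1-\pi)\delta_0+\pi\delta_D$ and $x_0=2D$. Since $\pi(1-\pi)D=\Gamma(\pi)$, Lemma 1(a) gives $p^\star\in\mathcal G$. By Chebyshev's inequality, with probability at least $0.9$,
$$\hat\epsilon:=\hat p_n(2D)\in[\epsilon/2,2\epsilon],\qquad |\hat p_n(D)-\pi|\le2\Delta.$$
We work on this event.

**2. A cheap competitor.** Put $\pi_1=\pi-\Delta$ and
$$q_0=(1-\pi_1-\hat\epsilon)\delta_0+\pi_1\delta_D+\hat\epsilon\delta_{2D}.$$
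Its mean lies in $[\pi_1D,D]$, and its atom at $0$ has mass at least $1/2$. For the set $\{2D\}$, the left side of (2) is at most $2D\hat\epsilon$, which is at most $\Gamma(\hat\epsilon)$ for small $\epsilon$. For the sets $\{D\}$ and $\{D,2D\}$, it is at most
$$\pi_1(1-\pi_1)D+4D\epsilon\le\pi_1(1-\pi_1)(D+M\Delta)\le\Gamma(\pi_1).$$
Here we used $\pi_1(1-\pi_1)\ge\pi_0/4$ and (5). Thus $q_0\in\mathcal G$.

The distributions $q_0$ and $\hat p_n$ differ only at $0$ and $D$. The differences are at most $3\Delta$, and $q_0$ has mass at least $\pi_0/2$ at both points. By Condition 1, every projection $q$ satisfies
$$A(q,\hat p_n)\le C\Delta^\alpha+n^{-2}\le C\kappa\epsilon. \tag{7}$$

**3. Every cheap fit moves the mean.** Write $\mathbb E_qX=\pi D+e$. We may assume that $|e|$ is below a small constant, since otherwise we are done. By (6), the point
$$\tau=\mathbb E_qX+s=(1-\pi)D-M\pi(1-\pi)+e$$
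then lies in $[c,D-c]$. Define $F(x)=(x-\tau)_+-(1-\tau/D)x$. It satisfies $F(0)=F(D)=0$, $F(2D)=\tau$ and $F\ge-D$. Lemma 1(b) and (6) give
$$\mathbb E_qF\le\Gamma(\pi)-s\pi-(1-\tau/D)(\pi D+e)=\frac{e^2-M\pi(1-\pi)e}{D}. \tag{8}$$

Let $\chi$ be a smooth $[0,1]$-valued cutoff that equals $1$ at $0,D,2D$ and is supported in neighborhoods of constant radius that avoid $\tau$. Apply Lemma 2(b) to $\chi F-(1-\chi)D\le F$. We obtain $h\in C\mathcal H_9$ with $h\le F$, $h(0)=h(D)=0$ and $h(2D)=\tau$.

Let $g$ be given by Lemma 2(a) for the nodes $0$ and $D$. Since $h$ is bounded, Lipschitz and zero at these nodes, $|h|^\beta\le Ch^2\le Cg$. We have $\mathbb E_{\hat p_n}g\le C\epsilon$, so (4) and (7) give $\mathbb E_qg\le C\epsilon$. Now (3) yields
$$\mathbb E_qF\ge\mathbb E_qh\ge\tau\hat\epsilon-C\big(\kappa\epsilon+(\kappa\epsilon)^{1/\alpha}\epsilon^{1/\beta}\big)\ge(c-C\kappa^{1/\alpha})\epsilon.$$
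Fix $\kappa$ small enough that the right side is at least $c\epsilon/2$. Comparing with (8) gives $e^2+M|e|\ge c\epsilon$. Hence $|e|\ge c\min(\sqrt\epsilon,\epsilon/M)\ge c\epsilon^{1/\alpha}$. ∎

Our second theorem shows that losses of large order amplify sampling noise.

**Theorem 2.** *Let $A$ have order $\beta\in[2,\infty]$, and let $d\ge2$ and $0<\delta\le c$. For a general profile, put $\zeta=\sqrt{\log(1/\delta)/n}$. For $\Gamma(t)=\sqrt t$, put $\zeta=\sqrt{(d+\log(1/\delta))/n}$. Suppose $\zeta\le1$ and $\Gamma(\zeta^\alpha)\ge C\zeta$. Then there is a finitely supported $p^\star\in\mathcal G$ such that, for $p=p^\star$, with probability greater than $\delta$ every projection $q$ satisfies*
$$\|\mu_q-\mu_{p^\star}\|\ge c\,\Gamma(\zeta^\alpha).$$

**Remark 2.** Sampling noise of size $\zeta$ does as much damage as an adversary who controls a fraction $\zeta^\alpha$ of the data. The hypothesis $\Gamma(\zeta^\alpha)\ge C\zeta$ says only that this damage exceeds the parametric rate. For $\Gamma(t)=\sqrt t$, the distributions constructed below have covariance at most $2I$.

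*Proof of Theorem 2.* By concavity, changing $\zeta$ by a constant factor affects only the constants. It therefore suffices to treat two cases.

- Case I: $\Gamma$ is arbitrary and $\zeta=\sqrt{\log(1/\delta)/n}$.
- Case II: $\Gamma(t)=\sqrt t$, $d\ge3$ and $\zeta=\sqrt{d/n}$.

**1. A frame.** We construct points $y_1,\dots,y_N\in\mathbb R^{d-1}$ that sum to zero, a level $\eta$, and a set $U$ of unit vectors. Each point will carry mass $1/(3N)$. With $a=\Gamma(\eta)/\eta$, they have two properties.

(F1) For $u\in U$, every $u^\top y_j$ lies in $\{0,1,-1\}$. The values $1$ and $-1$ each carry mass $\eta$.

(F2) Let $0\le b\le r/5$, $w\in[0,1]^N$ and $t=\frac1{3N}\sum_jw_j$. Then
$$\Big\|\frac1{3N}\sum_jw_j(ry_j,b)\Big\|\le\frac{\sqrt{r^2+b^2}}a\,\Gamma(t).$$

By homogeneity and convexity, it suffices to check (F2) when $r^2+b^2=a^2$ and $w\in\{0,1\}^N$.

In Case I, take $N=2$, $y_1=-y_2=e_1$, $\eta=1/6$ and $U=\{e_1\}$. One point gives $a/6=\Gamma(1/6)$ in (F2). Both points together give $b/3\le\Gamma(1/3)$.

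In Case II, choose $B=\lfloor(d-1)/2\rfloor$ mutually orthogonal planes. In each, take the vertices of a centered regular hexagon of radius $\sqrt{4B/3}$. Then $N=6B\in[d,3d]$. Put $\eta=1/9$, so that $a=3$. Let $U$ consist of the vectors $B^{-1/2}\sum_iu_i$, where $u_i$ is a unit vector in the $i$-th plane orthogonal to one of the three long diagonals. This gives (F1).

A sum of $i$ distinct sixth roots of unity has squared modulus at most $0,1,3,4,3,1,0$ for $i=0,\dots,6$. These numbers are at most $\min(3i/2,i+1)$. Summing over the planes, the square of the left side of (F2) is at most
$$r^2\min\Big(\frac t9,\ \frac{2t}{27}+\frac1{243}\Big)+b^2t^2.$$
For $t\le1/9$, this is at most $(r^2+b^2)t/9=t$. On $[1/9,1/3]$, its derivative is at most $\frac23(1+b^2)<1$, so it remains at most $t$. This proves (F2).

**2. The true distribution.** Let $C_1\ge\max(1,\Gamma(1)^2)$ and $K\ge1$ be constants to be fixed in Steps 4 and 5. Until the end of the proof, $c$ and $C$ depend on neither. Put
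$$m=(\zeta/K)^\alpha,\qquad \Delta=\Gamma(m),\qquad b=C_1K\zeta/\Delta,\qquad r=\sqrt{a^2-b^2}.$$
Concavity gives $\Delta\ge K^{-2}\Gamma(\zeta^\alpha)$. By taking the constant in the hypothesis large in terms of $C_1$ and $K$, we may assume that $b$ is below any prescribed constant. Since $\Delta^2\le\Gamma(1)^2m\le b\Delta$, we then have
$$m\le K\zeta\le\Delta\le b.$$

Let $p^\star$ consist of the following atoms:

- the frame atoms $x_j=(ry_j,b)$, each of mass $1/(3N)$;
- a far atom $(0,-\Delta/m)$, of mass $m$;
- a central atom $x_{\mathsf c}=(0,z)$, of mass $2/3-m\ge1/2$, where $z=(\Delta-b/3)/(2/3-m)$.

Then $\mu_{p^\star}=0$ and $|z|\le2b$. Sets of frame atoms satisfy (2) by (F2). Adding the far atom to such a set subtracts $\Delta$ from a nonnegative last coordinate. This increases the squared norm by at most $\Delta^2=\Gamma(m)^2$. By (1) and Lemma 1(a), $p^\star\in\mathcal G$.

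**3. The sample.** Write $\hat p_n(x_j)=(1+\hat\xi_j)/(3N)$, and let $\xi_j$ be $\hat\xi_j$ clipped to $[-K\zeta,K\zeta]$. Let $\hat m$ be the empirical mass of the far atom, and put
$$G=\max_{u\in U}\hat p_n\{x_j:u^\top y_j\ne0\}-2\eta.$$
We claim that, with probability greater than $\delta$,
$$G\ge c\zeta,\qquad \frac1N\sum_j|\hat\xi_j|\le C\zeta,\qquad \hat m+\frac1N\sum_j|\hat\xi_j-\xi_j|^\alpha\le Cm. \tag{9}$$

In Case I, (9) holds on the event $E=\{\hat\xi_1,\hat\xi_2\in[\zeta/4,3\zeta/4],\ \hat m\le4m\}$. Obtain $p'$ from $p^\star$ by raising both frame masses to $(1+\zeta/2)/6$ at the expense of the central atom. Since $n\zeta^2=\log(1/\delta)$ is large, the Chebyshev and Markov inequalities show that $E$ has probability at least $1/2$ under $p'$. Also $\mathrm{KL}(p'\|p^\star)\le\chi^2(p'\|p^\star)\le\zeta^2/4$. Data processing gives
$$\tfrac12\log(1/\mathbb P(E))-\log2\le n\zeta^2/4.$$
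Thus $\mathbb P(E)\ge\sqrt\delta/4>\delta$.

In Case II, $n\ge3N$ because $\zeta$ is small, and binomial moments give $\mathbb E\hat\xi_j^4\le C\zeta^4$. Let $n_1,n_2,n_3$ be the sample counts on the three diagonals of one hexagon. The maximum defining $G$ keeps the two largest, whose sum is at least
$$n_3+\tfrac12(n_1+n_2)+\tfrac12|n_1-n_2|.$$
The difference $n_1-n_2$ has variance $V=2n/(9B)\ge1$ and fourth moment at most $4V^2$. Hölder's inequality gives $\mathbb E|n_1-n_2|\ge\sqrt V/2$. Summing over the hexagons yields $\mathbb EG\ge c\zeta$.

Since $|G|\le\frac1N\sum_j|\hat\xi_j|$, we also have $\mathbb EG^2\le C\zeta^2$. The Paley–Zygmund inequality for $G_+$ shows that $G\ge c\zeta$ with probability at least an absolute constant $c_0$. Moreover, since $\alpha\le2$,
$$\mathbb E|\hat\xi_j-\xi_j|^\alpha\le(K\zeta)^{\alpha-4}\,\mathbb E\hat\xi_j^4\le Cm.$$
By Markov's inequality, the other two bounds in (9) fail with total probability at most $c_0/2$ when $C$ is large. The claim follows for $\delta<c_0/2$. We now work on the event (9).

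**4. A cheap competitor.** Let $q_0$ put mass $(1+\xi_j)/(3N)$ on $x_j$, no mass on the far atom, and the remaining mass, which is at least $1/2$, on $x_{\mathsf c}$. Its mean is $(0,\Delta)+\nu$, where
$$\nu=\frac1{3N}\sum_j\xi_jx_j+\Big(m-\frac1{3N}\sum_j\xi_j\Big)x_{\mathsf c}.$$
Applying (F2) to the positive and negative parts of $\xi/(K\zeta)$ shows that $\|\nu\|\le CK\zeta$.

Fix a set $J$ of frame atoms. Put $w_j=\mathbf 1_J(x_j)(1+\xi_j)/(1+K\zeta)$ and $t=\frac1{3N}\sum_jw_j\le q_0(J)$. Note that
$$r^2+(b-\Delta)^2\le a^2-b\Delta=a^2-C_1K\zeta.$$
Using (F2) with $b-\Delta$ in place of $b$, together with $t\le\Gamma(t)/\Gamma(1)$, we get
$$\|\mathbb E_{q_0}[(X-\mu_{q_0})\mathbf 1_J]\|\le(1+K\zeta)\Big(1-\frac{C_1K\zeta}{2a^2}+CK\zeta\Big)\Gamma(t).$$
Fix $C_1\ge2a^2(C+1)$. The right side is then at most $\Gamma(q_0(J))$, so $q_0\in\mathcal G$ by Lemma 1(a).

Now apply Condition 1 to $q_0$ and $\hat p_n$. The far atom contributes $\hat m$. The frame contributes at most $\frac CN\sum_j|\hat\xi_j-\xi_j|^\alpha$. The central atom contributes at most $C(\hat m+\frac1N\sum_j|\hat\xi_j-\xi_j|)^\alpha$. By (9) and Jensen's inequality, the total is at most $Cm$. Since $n^{-2}\le\zeta^4\le m$, every projection $q$ satisfies
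$$A(q,\hat p_n)\le Cm=C(\zeta/K)^\alpha. \tag{10}$$

**5. Every cheap fit moves the mean.** Let $u\in U$ attain $G$, and let $\hat\eta_\pm$ be the empirical mass of $\{x_j:u^\top y_j=\pm1\}$. Consider the two nearly opposite unit vectors $v_\pm=(\pm ru,b)/a$. At the frame atoms and the central atom, $v_\pm^\top x$ takes only the values
$$a,\qquad -a+2b^2/a,\qquad b^2/a,\qquad bz/a.$$
The value $a$ occurs exactly at the $x_j$ with $u^\top y_j=\pm1$.

Let $s\in(0,a)$ be a supergradient of $\Gamma$ at $\eta$. For small $b$, the last three values lie in $[-a,s/2]$. Fix a smooth compactly supported $F$ with $0\le F(x)\le(x-s)_+$ everywhere and $F(x)=x-s$ near $a$. Lemma 2(b), applied at the four values, gives $h\in C\mathcal H_9$ with
$$h\le(\cdot-s)_+,\qquad h(a)=a-s,\qquad h'(a)=1,$$
and with $h=h'=0$ at the other three values. In particular, $|h|$ and $|h''|$ are at most $C$.

Put $h_\pm(x)=h(v_\pm^\top(x-\mu_q))$. Lemma 1(b) gives $\mathbb E_qh_\pm\le\eta(a-s)$. By (3) and (10),
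$$|\mathbb E_qh_\pm-\mathbb E_{\hat p_n}h_\pm|\le C\zeta/K. \tag{11}$$
Taylor expansion of $h$ at the four values gives
$$\mathbb E_{\hat p_n}h_\pm\ge\hat\eta_\pm(a-s-v_\pm^\top\mu_q)-C\|\mu_q\|^2-C\hat m.$$
When we add the two signs, the linear terms nearly cancel. Indeed, by (9),
$$\|\hat\eta_+v_++\hat\eta_-v_-\|\le|\hat\eta_+-\hat\eta_-|+b/a\le Cb.$$
Since $\hat\eta_++\hat\eta_-=2\eta+G$, we conclude that
$$c\zeta\le(a-s)G\le C\zeta/K+Cb\|\mu_q\|+C\|\mu_q\|^2.$$
Fix $K$ large enough to absorb the first term on the right. Then $\|\mu_q\|\ge c\min(\zeta/b,\sqrt\zeta)$. Finally, $\zeta/b=\Delta/(C_1K)$, $\sqrt\zeta\ge\Delta/\Gamma(1)$, and $\Delta\ge K^{-2}\Gamma(\zeta^\alpha)$. ∎

We next show that the exponents in both theorems are sharp.

**Theorem 3.** *Let $\phi$ have exponent $\beta\in[2,\infty]$, and suppose $\Gamma(t)\le Ct^{1-1/k}$ for some $k\in[2,\infty)$. Let $n\ge16$, and assume*
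$$\bar\epsilon:=\epsilon+\Big(\frac{ld\log n+\log(1/\delta)}n\Big)^{\alpha/2}\le c.$$
*If $p^\star\in\mathcal G$ and $\mathsf{TV}(p,p^\star)\le\epsilon$, then with probability at least $1-\delta$ every projection $q$ under $A_\phi$ satisfies*
$$\|\mu_q-\mu_{p^\star}\|\le C\,\bar\epsilon^{\,1-1/\min(k,\beta)},$$
*with an additional factor $\log(1/\bar\epsilon)$ when $\beta=k$.*

*Proof of Theorem 3.* We follow the two-step scheme of [1, 2], but keep track of the size of each discriminator.

**1. The truth fits well.** We use the following bound of Maurer and Pontil [13, Theorem 6]. Let $\mathcal F$ be a $[0,1]$-valued class. Let $\mathcal N$ be its largest sup-norm covering number at scale $1/n$ on $2n$ points, and put $\Lambda=\log(10\mathcal N/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathbb E_pf-\mathbb E_{\hat p_n}f\le\sqrt{18V_n(f)\Lambda/n}+15\Lambda/(n-1),$$
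where $V_n$ is the sample variance.

Take $\mathcal F=(1+\mathcal H_l)/2$. On $2n$ points, the values of one unit, rounded to a grid of mesh $1/(2n)$, are determined by the signs of at most $4n^2$ affine functions of $(v,t)$. There are at most $(Cn^2)^{d+1}$ such sign patterns. The outer weights have an $\ell_1$-net of the same mesh and of size $(Cn)^l$. Hence $\log\mathcal N\le Cld\log n$.

Let $\bar\zeta^2=(ld\log n+\log(1/\delta))/n$. On the event above, every $h\in\mathcal H_l$ satisfies
$$\mathbb E_{p^\star}h-\mathbb E_{\hat p_n}[h+\phi(h)]\le2\epsilon+C\bar\zeta\,(\mathbb E_{\hat p_n}h^2)^{1/2}+C\bar\zeta^2-\mathbb E_{\hat p_n}\phi(h)\le C\bar\epsilon.$$
For $\beta<\infty$, the last step bounds the $L_2$ norm by the $L_\beta$ norm and uses Young's inequality. For $\beta=\infty$, it uses $|h|\le1$. Thus $A_\phi(p^\star,\hat p_n)$ and $A_\phi(q,\hat p_n)$ are both at most $C\bar\epsilon$.

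**2. Integrating the tails.** Translate so that $\mu_{p^\star}=0$. For a unit vector $v$, let $g=g_{v,t}=\sigma(v^\top x-t)$. By (4), both $\mathbb E_{\hat p_n}g$ and $\mathbb E_qg$ are at most $9\mathbb E_{p^\star}g+C\bar\epsilon$. Two applications of (3) then give
$$|\mathbb E_qg-\mathbb E_{p^\star}g|\le C\big(\bar\epsilon+\bar\epsilon^{1/\alpha}(\mathbb E_{p^\star}g)^{1/\beta}\big). \tag{12}$$

As in [1], write $\mathbb Eg_{v,t}=\mathbb P(v^\top X+Z>t)$, where $Z$ is an independent logistic variable. Apply (2) to the indicator of a tail event. This shows that every member of $\mathcal G$, with mean $\mu$, satisfies
$$\mathbb P\big(|v^\top(X-\mu)+Z|>t\big)\le C(1+t)^{-k},\qquad t\ge0.$$
Taking $v$ in the direction of $\mu_q$ and $t=\|\mu_q\|/2$ in (12), we first obtain $\|\mu_q\|\le C$. Consequently, for all unit $v$ and $t\ge0$,
$$|\mathbb E_qg_{v,t}-\mathbb E_{p^\star}g_{v,t}|\le C\min\big\{(1+t)^{-k},\ \bar\epsilon+\bar\epsilon^{1/\alpha}(1+t)^{-k/\beta}\big\}.$$
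Now use $\mathbb E\,v^\top X=\int_0^\infty\mathbb E[g_{v,t}-g_{-v,t}]\,dt$, and split the integral at $1+t=\bar\epsilon^{-1/k}$. This gives
$$\|\mu_q\|\le C\bar\epsilon^{1-1/k}+C\bar\epsilon^{1-1/\beta}\int_1^{\bar\epsilon^{-1/k}}t^{-k/\beta}\,dt.$$
Evaluating the integral for $\beta<k$, $\beta=k$ and $\beta>k$ finishes the proof. ∎

## 4 Application of the Lower Bounds to Robust Estimation

### 4.1 Mean estimation

Fix any rule for selecting a projection. Let $\mathcal R$ be the supremum of the $(1-\delta)$-quantile of its error over all $p^\star\in\mathcal G$ and all $p$ with $\mathsf{TV}(p,p^\star)\le\epsilon$.

For $\Gamma(t)=t^{1-1/k}$ and $\epsilon,\delta\le c$, every estimator obeys the standard bound
$$\mathcal R\ge c\big(\epsilon^{1-1/k}+n^{-1/2}\big). \tag{13}$$
The first term holds because $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_{\Gamma(\epsilon)/\epsilon}$ both lie in $\mathcal G$ and can generate the same data. The second holds because $\mathcal G$ contains a Gaussian location family.

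**Corollary 1.** *Let $\Gamma(t)=\sqrt t$. Let the loss be $A_1$, $A_2$, or the generalized Kolmogorov–Smirnov distance $\sup_H|q(H)-p(H)|$, where $H$ ranges over halfspaces. If $\epsilon$, $\delta$ and $(d+\log(1/\delta))/n$ are at most $c$, then*
$$\mathcal R\ge c\Big(\epsilon+\sqrt{d/n}+\sqrt{\log(1/\delta)/n}\Big)^{1/2}.$$

**Remark 3.** This matches the upper bound in [1, Corollary 1] in all four parameters. Neither a sharper analysis nor a tie-breaking rule can improve that bound. For $k>2$, Theorem 2 likewise shows that its term $(\log(1/\delta)/n)^{(1-1/k)/2}$ is necessary.

*Proof of Corollary 1.* The loss $A_1$ has order $\infty$. So does the Kolmogorov–Smirnov distance, because it is at most $\mathsf{TV}$ and every sigmoid unit is a mixture of halfspace indicators. For these two losses, combine Theorem 2 with (13).

The loss $A_2$ is at most $\mathsf{TV}$, so it satisfies Condition 1 with $\alpha=1$. The proof of Theorem 2 uses Condition 2 only to obtain (11). In Step 5 of that proof, apply Lemma 2(b) to $\sigma^{-1}(1/2+\lambda F)$ instead of $F$. This function and its first eight derivatives are $O(\lambda)$. For a small constant $\lambda$, the resulting minorant $h_0$ therefore lies in $\mathcal H_9$.

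The function $h=(\sigma(h_0)-1/2)/\lambda$ lies below $F$, is tangent to it at the four values, and has $|h|,|h''|\le C$. For this $h$, the left side of (11) is at most $A_2(q,\hat p_n)/\lambda$. The rest of the proof is unchanged. ∎

**Corollary 2.** *Let $\Gamma$ be the sub-Gaussian profile and let the loss be $A_3$. For $\epsilon\le c$, $n\ge C/\epsilon$ and $\delta\le1/2$,*
$$\mathcal R\ge c\sqrt\epsilon.$$
*The bound persists if $\mathcal H_l$ is replaced by any class containing $\mathcal H_9$, including the class of all measurable functions. For $\mathcal H_l$ itself, $\limsup_{n\to\infty}\mathcal R\le C\sqrt\epsilon$.*

**Remark 4.** For $d=1$, $\delta=1/2$ and $n\ge\epsilon^{-2}$, the $A_3$ case of [1, Corollary 1] asserts error $O(\epsilon\log(1/\epsilon))$, which Corollary 2 rules out. The faulty step is the claim that $A_3(q,p)\le\epsilon$ forces a smoothed Kolmogorov–Smirnov distance of $O(\epsilon)$. Moving mass $\sqrt\epsilon$ between two fixed atoms of constant mass changes that distance by order $\sqrt\epsilon$, but costs only $O(\epsilon)$ in $A_3$. So $A_3$ does not meet the second hypothesis of [1, Theorem 1]. Our example contradicts neither that theorem nor the results of [3, 4].

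*Proof of Corollary 2.* For any discriminator class, pointwise maximization and $\log x\le x-1$ give
$$A_3(q,p)\le\sum_x\Big(q\log\frac{2q}{q+p}+p\log\frac{2p}{q+p}\Big)\le\sum_x\frac{(q-p)^2}{q+p}.$$
This is Condition 1 with $\alpha=2$. Condition 2 holds for $\mathcal H_9$ and is preserved when the class grows. Theorem 1 gives the lower bound. Theorem 3, with $\beta=2$ and $k=3$, gives the upper bound. ∎

**Corollary 3.** *Let $\Gamma(t)=t^{1-1/k}$ with $k\in[2,\infty)$, and let $\phi$ have exponent $\beta\in[2,\infty]$. Fix $d\ge2$, $l\ge9$ and $\delta\le c$. For small $\epsilon$ and large $n$, the projection under $A_\phi$ satisfies, up to factors polylogarithmic in $n$,*
$$\mathcal R\asymp\begin{cases}\epsilon^{1-1/\beta}+n^{-1/2},&\beta\le k,\\[3pt] \epsilon^{1-1/k}+n^{-\frac12\cdot\frac{1-1/k}{1-1/\beta}},&\beta\ge k.\end{cases}$$
*It attains the minimax rate $\epsilon^{1-1/k}+n^{-1/2}$ up to such factors if and only if $\beta=k$.*

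**Remark 5.** For four bounded moments, the rates are as follows.

| Loss | $\beta$ | Error up to logarithms |
|---|---|---|
| Log score $A_3$ | $2$ | $\epsilon^{1/2}+n^{-1/2}$ |
| $A_\phi$ with $\phi(u)=u^4$ | $4$ | $\epsilon^{3/4}+n^{-1/2}$ |
| Smoothed Kolmogorov–Smirnov $A_1$ | $\infty$ | $\epsilon^{3/4}+n^{-3/8}$ |

The matched penalty $|u|^k$ does not depend on $\epsilon$, $n$ or $\delta$. With $l=9$, Theorem 3 gives it error $\tilde O(\epsilon^{1-1/k}+\sqrt{(d+\log(1/\delta))/n})$ in every dimension.

**Remark 6.** The hard distributions lie on the boundary of $\mathcal G$. Our lower bounds therefore concern the estimator of [1], which projects onto the same family that is assumed to contain $p^\star$. They do not apply to projection onto a suitably larger family, as in the "expand the set" method of [2]. Also, when $\beta>k$, we prove the matching dependence on $d$ only for $k=2$. For $\beta>k>2$, that dependence remains open.

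*Proof of Corollary 3.* The upper bounds follow from Theorem 3. For $\beta\le k$, combine Theorem 1 with (13), noting that the term $n^{-1/2}$ dominates whenever $n<C\epsilon^{-2/\alpha}$. For $\beta>k$, we have $\alpha(1-1/k)<1$, so the hypothesis of Theorem 2 holds for large $n$. Combining that theorem with (13) gives the lower bound. ∎

### 4.2 Second-moment estimation

For second moments, [1] projects onto a family $\mathcal G_{\mathsf{sec}}(\rho)$ and uses the units $\sigma((v^\top x)^2+t)$. In dimension one, $\mathcal G_{\mathsf{sec}}(\rho)$ consists of the distributions for which the law of $X^2$ lies in $\mathcal G_{\mathsf{mean}}(\rho)$.

**Corollary 4.** *Let $d=1$ and $\rho(t)=\Gamma(t)/(1-t)$ for any profile $\Gamma$. For $\epsilon\le c$ and $n\ge C/\epsilon$, there are $p^\star\in\mathcal G_{\mathsf{sec}}(\rho)$ and $p$ with $\mathsf{TV}(p,p^\star)\le\epsilon$ such that, with probability at least $0.9$, every log-score projection $q$ satisfies*
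$$|\mathbb E_qX^2-\mathbb E_{p^\star}X^2|\ge c\sqrt\epsilon.$$

**Remark 7.** This contradicts the $A_3$ case of [1, Corollary 2] for every profile with $\Gamma(t)=o(\sqrt t)$.

*Proof of Corollary 4.* Use the construction of Theorem 1 as the law of $X^2$. The truth, the outlier and the competitor are supported on $\{0,D,2D\}\subset[0,\infty)$, so all three are laws of a square. By Lemma 2, the discriminators in that proof become combinations of a constant and units $\sigma(x^2+t)$. These are available by taking $v=0$ and $v=1$, so the proof applies unchanged. ∎
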